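\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Optimal Low-Rank Matrix Sensing With Stratified One-Bit Dithers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the number of threshold comparisons needed to reconstruct all $n_1\times n_2$ matrices of rank $r$ in the unit Frobenius ball, to accuracy $\delta$, is of order $r(n_1+n_2)/\delta$, with no logarithmic factor. This rate is attained by coupling several Gaussian dither sequences, and a relaxed Kaczmarz method converges linearly to the corresponding accuracy. Independent dithers of the usual kinds lose a factor $\log(1/\delta)$, whatever the sensing matrices are. For each fixed matrix we also reduce the spectral norm error by a further factor $\sqrt r$, which is optimal, and we prove that no design achieves this gain for all matrices at once.
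\end{abstract}

\section{Introduction}
An $n_1\times n_2$ matrix of rank $r$ is described by about
\[
d=r(n_1+n_2)
\]
parameters, and $O(d)$ random linear measurements determine it stably \cite{CP}. A \emph{one-bit} converter does not deliver these measurements. It only reports whether each of them exceeds a threshold. Random thresholds, or \emph{dithers}, let the bits carry the magnitude of the signal as well as its direction \cite{KSW,FL}. The basic question is how many comparisons $N$ are needed when the sensing matrices and thresholds are fixed before acquisition.

Yeganegi, Eamaz and Soltanalian \cite{YES} formulated this problem with $n$ sensing matrices and $m$ threshold sequences, so that $N=mn$. For $m=1$ and Gaussian data, their Proposition~1 shows that $N\ge C\delta^{-4}d$ comparisons determine every rank-$r$ matrix in the unit ball to accuracy $\delta$. Their argument builds on \cite{PV,FL}. Sharper analyses of random tessellations reduce $\delta^{-4}$ to $\delta^{-1}$ times logarithmic factors \cite{JLBB,OR,DM}. The closest work to ours is that of Chen and Yuan \cite{CY}. Extending \cite{MM}, they attain the uniform Frobenius error $\widetilde O(d/N)$ by projected gradient descent, where $\widetilde O$ hides logarithms. They also obtain $\widetilde O(d/(nL))$ for $L$-level quantizers, and record the lower bound $\Omega(d/N)$. Later work treats approximately sparse or low-rank signals \cite{CMY,CM}, or removes logarithms at the slower rate $N^{-1/2}$ \cite{ABC}.

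On the algorithmic side, \cite{YES} proposed SVP-RKA, which alternates steps of the randomized Kaczmarz algorithm (RKA) \cite{LL} with singular value projection (SVP) \cite{JMD}. Lemma~1 of \cite{YES} asserts linear convergence. Its proof treats rank truncation as nonexpansive, which it is not: the best rank-one approximations of $\operatorname{diag}(1+\epsilon,1)$ and $\operatorname{diag}(1,1+\epsilon)$ are more than $\sqrt2$ apart. We therefore do not use that lemma.

This paper closes the logarithmic gap and finds the optimal error in every Schatten norm.
\begin{itemize}
\item With \emph{stratified} Gaussian dithers, $N=O(d/\delta)$ comparisons suffice uniformly, even for rank-one sensing matrices with entries $\pm1$ (Theorem~\ref{th:uni}).
\item For Gaussian matrices, a relaxed SVP-RKA reaches this accuracy in $O(d\log(1/\delta))$ single-row steps (Theorem~\ref{th:rka}).
\item For each fixed signal, the spectral norm error can be made $O(\sqrt r(n_1+n_2)/N)$ (Theorem~\ref{th:spec}). This is smaller by a factor $\sqrt r$ than what the Frobenius bounds above imply. It holds for every $m$, including the exact model of \cite[Proposition~1]{YES}.
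\item These error rates are optimal (Theorem~\ref{th:plank} and Proposition~\ref{pr:vol}). With independent Gaussian or uniform dithers, uniform recovery needs $\Omega(d\log(1/\delta)/\delta)$ comparisons for \emph{every} choice of sensing matrices (Theorem~\ref{th:log}). No sharper analysis of such schemes can therefore match Theorem~\ref{th:uni}.
\end{itemize}
Section~\ref{sec2} describes the dithers and the algorithm. Section~\ref{sec3} proves the upper bounds, Section~\ref{sec4} proves the lower bounds, and Section~\ref{sec5} summarizes.

\underline{\emph{Notation:}}
Throughout, $1\le r\le\min\{n_1,n_2\}$, $p=n_1+n_2$, $d=rp$, and
\[
\K=\{\X\in\mathbb R^{n_1\times n_2}:\rank\X\le r,\ \|\X\|_\F\le1\}.
\]
The inner product is $\ip{\A}{\X}=\Tr(\A^\top\X)$. The Schatten norm $\|\cdot\|_{S_q}$ is the $\ell_q$-norm of the singular values. For $q=1,2,\infty$ we write $\|\cdot\|_\star$, $\|\cdot\|_\F$, $\|\cdot\|$. A best approximation of rank at most $r$ is denoted by $P_r(\cdot)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We set $[n]=\{1,\dots,n\}$, $(x)^+=\max\{x,0\}$ and $\sgn(0)=1$. The letters $c,C$ denote positive absolute constants that may change between occurrences; numbered constants are fixed. The standard probabilistic inequalities that we invoke by name can be found in \cite{BLM,V}.

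\section{Problem Formulation}\label{sec2}
We first define the threshold sequences, then the feasible set they produce, and finally the iteration used to approach it.

\subsection{One-Bit Quantization With Stratified Thresholds}
Let $u_1,\dots,u_n$ be independent and uniform on $[0,1)$. Define
\begin{equation}\label{eq:tau}
\tau_j^{(\ell)}=\Phi^{-1}\big((u_j+\ell/m)\bmod 1\big),\qquad j\in[n],\ \ell\in[m].
\end{equation}
This is systematic sampling of the normal law. Each sequence $(\tau_j^{(\ell)})_{j\in[n]}$ consists of independent standard normal variables, as in \cite[Proposition~1]{YES}. Only the coupling between sequences is special. We use two immediate properties. If $J$ is an interval of standard Gaussian measure $\lambda$, then for each $j$:
\begin{itemize}
\item[(S1)] the number of thresholds $\tau_j^{(\ell)}$ in $J$ lies in $[m\lambda-1,m\lambda+1]$ and has mean $m\lambda$;
\item[(S2)] this number is nonzero with probability $\min\{1,m\lambda\}$.
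\end{itemize}

\subsection{One-Bit Low-Rank Matrix Sensing}
The sensing matrices $\A_1,\dots,\A_n$ are i.i.d.\ and independent of the thresholds. They are either \emph{Gaussian}, with independent standard normal entries, or \emph{rank-one}, meaning $\A_j=\mb a_j\mb b_j^\top$ with independent uniform sign vectors. For a signal $\X\in\K$, put $y_j=\ip{\A_j}{\X}$. We observe the bits $s_j^{(\ell)}=\sgn(y_j-\tau_j^{(\ell)})$, which confine $\X$ to the polyhedron
\begin{equation}\label{eq:poly}
\mathcal P(\X)=\big\{\Z: s_j^{(\ell)}\big(\ip{\A_j}{\Z}-\tau_j^{(\ell)}\big)\ge0\ \text{ for all } j\in[n],\ \ell\in[m]\big\}.
\end{equation}
One decoder is the semidefinite program
\begin{equation}\label{eq:sdp}
\X^\sharp\in\arg\min\{\|\Z\|_\star:\Z\in\mathcal P(\X),\ \|\Z\|_\F\le1\}.
\end{equation}

\subsection{Relaxed SVP-RKA}
The $m$ inequalities with index $j$ say that $\ip{\A_j}{\Z}$ lies in a known closed interval $I_j$ containing $y_j$. Let $\Pi_j$ be the projection of $\mathbb R$ onto $I_j$, and set
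\[
\rho_j(\Z)=\Pi_j(\ip{\A_j}{\Z})-\ip{\A_j}{\Z}.
\]
Then $\rho_j(\Z)\A_j/\|\A_j\|_\F^2$ is the Kaczmarz correction for the most violated of these inequalities. Start from any $\Z_0=\X_0$ of rank at most $r$. At each step, draw $j\in[n]$ uniformly and independently, and update
\begin{equation}\label{eq:rka}
\left\{\begin{aligned}
\Z_{i+1}&=\Z_i-\gamma(\Z_i-\X_i)+\gamma\,\rho_j(\X_i)\A_j,\\
\X_{i+1}&=P_r(\Z_{i+1}),
\end{aligned}\right.\qquad\gamma=\frac1{128n}.
\end{equation}
As in SVP-RKA, a step uses one sensing matrix and one truncated singular value decomposition. Here the correction is rescaled, and the tail $\Z_i-\X_i$ is damped instead of being discarded. Keeping an untruncated auxiliary iterate is an idea familiar from sparse Kaczmarz methods \cite{LWSM}.

\section{Theoretical Guarantees}\label{sec3}
We prove in turn the uniform reconstruction bound, the convergence of \eqref{eq:rka}, and the spectral norm bound.

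\subsection{Uniform Reconstruction Guarantee}
\begin{theorem}\label{th:uni}
Let the sensing matrices be Gaussian or rank-one, let the thresholds be given by \eqref{eq:tau}, and let $n\ge Cd$ and $m\ge1$.
\begin{itemize}
\item[(i)] With probability at least $1-e^{-cn}$, the following holds for all $\X,\X'\in\K$ and $\beta\ge0$. If $\X'$ violates at most $\beta N$ of the inequalities in \eqref{eq:poly}, then
\[
\|\X'-\X\|_\F\le C\left(1/m+\beta\right).
\]
On the same event, $\|\X^\sharp-\X\|_\F\le C/m$ for all $\X\in\K$.
\item[(ii)] Let $0<\delta\le1$ and $N\ge C\delta^{-1}d\log(e/\delta)$. With probability at least $1-e^{-cn}-e^{-c\delta N}$, all $\X\in\K$ and $\X'\in\K\cap\mathcal P(\X)$ satisfy $\|\X'-\X\|_\F\le\delta$.
\end{itemize}
In particular, $n=\lceil Cd\rceil$ and $m=\lceil C/\delta\rceil$ give uniform accuracy $\delta$ from $N=O(d/\delta)$ comparisons, with failure probability at most $e^{-d}$.
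\end{theorem}

For Gaussian matrices and $m=1$, part (ii) is essentially known \cite{JLBB,OR}. We include it to cover every split of $N$ into $n$ and $m$. Part (i) views the $m$ comparisons as one nonuniform scalar quantizer and ignores the measurements that fall in its coarse bins. This viewpoint comes from multi-bit compressed sensing \cite{LBDB,JHF}. We implement it by Mendelson's small-ball method \cite{Men}.

\begin{lemma}\label{le:sb}
Let $n\ge Cd$ and $c_0=\varphi(10)/4$. For either ensemble, the following hold with probability at least $1-e^{-cn}$.
\begin{itemize}
\item[(a)] If $\X\in\K$, $\|\X'\|_\F\le1$ and $\|\X'-\X\|_\star\le2\sqrt r\|\X'-\X\|_\F$, then at least $n/64$ indices $j$ satisfy
\[
|\Phi(\ip{\A_j}{\X'})-\Phi(\ip{\A_j}{\X})|\ge c_0\|\X'-\X\|_\F .
\]
\item[(b)] If $\rank\mb H\le2r$, then $\sum_j|\ip{\A_j}{\mb H}|\le4n\|\mb H\|_\F$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
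For $\|\mb H\|_\F=1$, the variable $\ip{\A_j}{\mb H}$ is centered, with variance one, fourth moment at most $9$, and subexponential norm at most $C$. In the rank-one case, the last two facts follow by applying Khintchine's inequality to $\mb b_j$ and then to $\mb a_j$. Let $\varepsilon_j$ be independent random signs. Bernstein's inequality and a union bound over $1/4$-nets of the two unit spheres (at most $9^p$ pairs) give $\E\|\sum_j\varepsilon_j\A_j\|\le C\sqrt{np}$.

Let $\mathcal T=\{\mb H:\|\mb H\|_\F\le1,\ \|\mb H\|_\star\le2\sqrt r\}$, which contains $\K$. Let $\psi:\mathbb R\to[0,1]$ be $4$-Lipschitz with $\psi(0)=0$. Symmetrization and contraction give
\[
\E\sup_{\mb H\in\mathcal T}\Big|\frac1n\sum_j\psi(\ip{\A_j}{\mb H})-\E\psi(\ip{\A_1}{\mb H})\Big|
\le\frac{C\sqrt r}{n}\,\E\Big\|\sum_j\varepsilon_j\A_j\Big\|\le C\sqrt{d/n}.
\]
By the bounded differences inequality, the supremum is at most $1/64$ with probability at least $1-e^{-cn}$. Apply this to $\psi_1(t)=\min\{1,(4|t|-1)^+\}$ and $\psi_2(t)=\min\{1,(|t|-8)^+\}$.

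Write $\X'-\X=E\mb H$ with $0<E\le2$ and $\|\mb H\|_\F=1$, so that $\mb H\in\mathcal T$. The Paley--Zygmund inequality gives $\Pr\{|\ip{\A_1}{\mb H}|\ge1/2\}\ge1/16$. Hence at least $3n/64$ indices have $|\ip{\A_j}{\mb H}|\ge1/4$. Chebyshev's inequality gives $\Pr\{|y_1|>8\}\le1/64$. Hence at most $2n/64$ indices have $|y_j|\ge9$. Thus, for at least $n/64$ indices, the interval between $y_j$ and $\ip{\A_j}{\X'}$ contains a subinterval of $[-10,10]$ of length $E/4$. This proves (a).

By \cite[Lemma~3.1]{CP}, the matrices of rank at most $s$ and unit Frobenius norm have an $\eta$-net of cardinality at most
\begin{equation}\label{eq:net}
(9/\eta)^{(p+1)s},\qquad 0<\eta\le1.
\end{equation}
Take $s=2r$ and $\eta=1/4$. By Bernstein's inequality, $\frac1n\sum_j|\ip{\A_j}{\mb H}|\le2$ on this net with probability at least $1-e^{-cn}$. An approximation error has rank at most $4r$, so it is a sum of two matrices of rank at most $2r$ and norm at most $1/4$. The supremum $M$ of this average over all unit matrices of rank at most $2r$ therefore satisfies $M\le2+M/2$. This proves (b).
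\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:uni}]
Fix sensing matrices satisfying Lemma~\ref{le:sb}. Part (a) applies to every pair in $\K$, since their difference has rank at most $2r$.

\emph{(i)} Let $E=\|\X'-\X\|_\F$. Each threshold strictly between $y_j$ and $\ip{\A_j}{\X'}$ gives a violated inequality. By (a) and (S1), $\beta mn\ge\frac n{64}(c_0mE-1)$. Hence
\begin{equation}\label{eq:main}
E\le c_0^{-1}(1/m+64\beta).
\end{equation}
Now let $\mb H=\X^\sharp-\X$. Minimality and Mirsky's inequality for singular values give
\[
\|\X\|_\star\ge\|\X+\mb H\|_\star\ge\sum_i|\sigma_i(\X)-\sigma_i(\mb H)|\ge\|\X\|_\star-\sum_{i\le r}\sigma_i(\mb H)+\sum_{i>r}\sigma_i(\mb H).
\]
Thus $\|\mb H\|_\star\le2\sum_{i\le r}\sigma_i(\mb H)\le2\sqrt r\|\mb H\|_\F$. So (a) applies, and \eqref{eq:main} holds for $\X^\sharp$ with $\beta=0$.

\emph{(ii)} By \eqref{eq:main} we may assume $c_0m\delta<1$. Put $\eta=c_0^2\delta^2/40000$. By \eqref{eq:net} and a grid on the norm, $\K$ has an $\eta$-net in $\K$ of cardinality at most $(C/\eta)^{2d}$.

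Consider two net points at distance at least $\delta/2$. For at least $n/64$ indices $j$, the $\Phi$-values of their measurements bound an interval of length at least $c_0\delta/2$. Call such an index \emph{good} if the concentric interval of length $c_0\delta/6$ contains some $\Phi(\tau_j^{(\ell)})$. By (S2), this happens with probability $c_0m\delta/6$, independently over $j$. By Chernoff's bound, at least $c_0\delta N/768$ indices are good, except with probability $e^{-c\delta N}$. The hypothesis on $N$ allows a union bound over all pairs of net points.

Let $\X,\X'\in\K$ be more than $\delta$ apart. Their nearest net points are at least $\delta/2$ apart. By (b), passing to these net points moves one of the two measurements by $c_0\delta/6$ or more for at most
\[
\frac{48n\eta}{c_0\delta}<\frac{c_0\delta N}{768}
\]
indices. Some good index is not among them. Since $\Phi$ is $1$-Lipschitz, that index has a threshold strictly between the measurements of $\X$ and $\X'$. Hence $\X'\notin\mathcal P(\X)$.
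\end{IEEEproof}

\subsection{Convergence Guarantee for Relaxed SVP-RKA}
The next result needs no warm start and no lower bound on the singular values of the signal.

\begin{theorem}\label{th:rka}
Let the sensing matrices be Gaussian, let the thresholds be given by \eqref{eq:tau}, and let $n\ge Cd$ and $m\ge C$. With probability at least $1-e^{-cn}$, for all $\X\in\K$, all $\X_0$ of rank at most $r$ and all $i\ge0$, the iterates \eqref{eq:rka} satisfy
\[
\E\|\X_i-\X\|_\F^2\le8\Big(1-\frac1{256n}\Big)^i\|\X_0-\X\|_\F^2+\frac C{m^2}.
\]
The expectation is over the indices drawn by the algorithm.
\end{theorem}
\begin{IEEEproof}
Write $\mathcal A\mb H=(\ip{\A_j}{\mb H})_{j\in[n]}$ and set $\epsilon=1/24$. There is an absolute $\beta_0>0$ such that, with probability at least $1-e^{-cn}$, all $\mb H,\mb G$ of rank at most $2r$ satisfy
\begin{align}
\big|\tfrac1n\ip{\mathcal A\mb H}{\mathcal A\mb G}-\ip{\mb H}{\mb G}\big|&\le\epsilon\|\mb H\|_\F\|\mb G\|_\F,\label{eq:rip}\\
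\textstyle\sum_{j\in S}\ip{\A_j}{\mb H}^2&\le\epsilon^2n\|\mb H\|_\F^2\quad\text{whenever }|S|\le\beta_0n.\label{eq:small}
\end{align}
Inequality \eqref{eq:rip} is the polarized form of the Gaussian restricted isometry property of rank $4r$ \cite[Theorem~2.3]{CP}. For \eqref{eq:small}, fix $S$ and take the supremum, over unit $\mb H$, of the square root of the left side. By Chevet's inequality its mean is at most $\sqrt{\beta_0n}+2\sqrt d\le\epsilon\sqrt n/2$. By Gaussian concentration it exceeds $\epsilon\sqrt n$ with probability at most $e^{-\epsilon^2n/8}$. There are at most $(e/\beta_0)^{\beta_0n}$ sets $S$, so a union bound applies when $\beta_0$ is small.

Define the norm $\|\mb W\|_\circ=\sup\{\ip{\mb W}{\mb G}:\rank\mb G\le2r,\ \|\mb G\|_\F\le1\}$. By \eqref{eq:rip},
\begin{equation}\label{eq:adj}
\|\mathcal A^*\mb w\|_\circ\le\sqrt{2n}\,\|\mb w\|_2\qquad\text{for all }\mb w\in\mathbb R^n.
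\end{equation}
Let $E_i=\|\X_i-\X\|_\F$. Expanding $\|\Z_i-\X_i\|_\F^2\le\|\Z_i-\X\|_\F^2$ gives $E_i^2\le2\ip{\Z_i-\X}{\X_i-\X}$. Hence
\begin{equation}\label{eq:proj}
E_i\le2\|\Z_i-\X\|_\circ .
\end{equation}

\emph{The mean step.} Let $\Lambda=\sqrt{2/\beta_0}$ and $S=\{j:|y_j|>\Lambda\}$. Since $\sum_jy_j^2\le2n$, we have $|S|\le\beta_0n$. Put $C_1=1/\varphi(\Lambda+1)$ and assume $m>C_1$. By (S1), each $I_j$ has Gaussian measure at most $1/m$. For $j\notin S$, every point of $I_j$ is therefore within $C_1/m$ of $y_j$.

Let $\boldsymbol\rho=(\rho_j(\X_i))_j$, $\mb h=\mathcal A(\X-\X_i)$ and $\boldsymbol\xi=\mb h-\boldsymbol\rho$. The point $\Pi_j(\ip{\A_j}{\X_i})$ lies between $\ip{\A_j}{\X_i}$ and $y_j$. Thus $|\rho_j|,|\xi_j|\le|h_j|$ for all $j$, and $|\xi_j|\le C_1/m$ for $j\notin S$. From \eqref{eq:rip} and \eqref{eq:small},
\[
\|\boldsymbol\rho\|_2^2\le2nE_i^2,\qquad\|\boldsymbol\xi\|_2\le\sqrt n\,(\epsilon E_i+C_1/m).
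\]
By \eqref{eq:rip} and \eqref{eq:adj}, the matrix $\mb D_i=\X_i-\X+\frac1n\mathcal A^*\boldsymbol\rho$ then satisfies
\begin{equation}\label{eq:bias}
\|\mb D_i\|_\circ\le\epsilon E_i+\sqrt2(\epsilon E_i+C_1/m)\le3\epsilon E_i+2C_1/m.
\end{equation}

\emph{The recursion.} By \eqref{eq:rka}, $\Z_i-\X=\mb B_i+\mathcal A^*\mb w_i$, where $\mb B_0=\X_0-\X$, $\mb w_0=\mb 0$ and
\[
\mb B_{i+1}=(1-\gamma)\mb B_i+\gamma\mb D_i,\qquad
\mb w_{i+1}=(1-\gamma)\mb w_i+\gamma(\rho_j\mb e_j-\boldsymbol\rho/n).
\]
Here $\mb e_j$ is the $j$th coordinate vector. Let $V_i=\E\|\mb B_i\|_\circ^2+2n\E\|\mb w_i\|_2^2$. By \eqref{eq:adj} and \eqref{eq:proj}, $\E E_i^2\le8V_i$. Given the past, $\rho_j\mb e_j-\boldsymbol\rho/n$ is centered and has second moment at most $\|\boldsymbol\rho\|_2^2/n\le2E_i^2$. Convexity of $\|\cdot\|_\circ^2$ and \eqref{eq:bias} now yield
\[
V_{i+1}\le(1-\gamma)V_i+(18\epsilon^2\gamma+4n\gamma^2)\,\E E_i^2+\frac{8\gamma C_1^2}{m^2}
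\le\Big(1-\frac\gamma2\Big)V_i+\frac{8\gamma C_1^2}{m^2}.
\]
Hence $V_i\le(1-\gamma/2)^iE_0^2+16C_1^2/m^2$, and the theorem follows.
\end{IEEEproof}

\subsection{Spectral Norm Guarantee}
For an individual signal, the error can be spread evenly over its singular values. Put $\lambda(\Z)=(1+\|\Z\|_\F^2)^{-1/2}$. Given an estimate $\Z$ and a set $J$ of $b$ indices not used before, let $\chi_j^{(\ell)}=s_j^{(\ell)}-\sgn(\ip{\A_j}{\Z}-\tau_j^{(\ell)})$ and compute
\begin{equation}\label{eq:ref}
(\mb W,\omega)=\lambda(\Z)(\Z,1)+\frac{\sqrt{\pi/2}}{mb}\sum_{j\in J}\sum_{\ell\in[m]}\chi_j^{(\ell)}\big(\A_j,-\tau_j^{(\ell)}\big),
\qquad\Z^+=\frac{P_r(\mb W)}{\max\{\omega,1/2\}}.
\end{equation}
This is a binary iterative hard thresholding step \cite{JLBB} in the lifted coordinates of \cite{KSW}. The fact that its fluctuations shrink with the current error also drives the Euclidean bounds of \cite{MM,CY}. For unquantized data, spectral norm bounds for hard thresholding appear in \cite{CK}.

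\begin{theorem}\label{th:spec}
Let the sensing matrices be Gaussian, let the thresholds be given by \eqref{eq:tau}, and let $n\ge Cd$ and $m\ge1$. One solution of \eqref{eq:sdp}, followed by $O(\log(n/d))$ steps \eqref{eq:ref}, produces a matrix $\widehat\X$ of rank at most $r$ with the following property. For each $\X\in\K$, with probability at least $1-3e^{-p}$,
\[
\|\widehat\X-\X\|_{S_q}\le C\,r^{\frac1q-\frac12}\,\frac dN\qquad\text{for all }1\le q\le\infty .
\]
In particular, $\|\widehat\X-\X\|\le C\sqrt r\,(n_1+n_2)/N$.
\end{theorem}
\begin{IEEEproof}
\emph{One step.} Let $L=1/c_0$. Fix $\Z$ with $E=\|\Z-\X\|_\F\le L/m$, and let $\theta\ge1$. We claim that, with probability at least $1-e^{-\theta p}$,
\begin{equation}\label{eq:step}
\|\Z^+-\X\|_\F\le\sqrt{2r}\,\|\Z^+-\X\|\le C_2\big(\sqrt{Ea}+a\big),\qquad a=\frac{\theta d}{mb}.
\end{equation}
Each pair $(\A_j,-\tau_j^{(\ell)})$ is a standard Gaussian vector $\mb g$, and $\E[\sgn(\ip{\mb g}{\mb x})\mb g]=\sqrt{2/\pi}\,\mb x/\|\mb x\|_2$. Therefore $\E(\mb W,\omega)=\lambda(\X)(\X,1)$.

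Fix $j$, and let $h=\ip{\A_j}{\X-\Z}$ and $\nu=\frac1m\sum_\ell|\chi_j^{(\ell)}|$. Only thresholds between $y_j$ and $y_j-h$ contribute to $\nu$. By (S1),
\[
\nu\le2(|h|+1/m),\qquad\E[\nu\mid\A_j]\le2|h|.
\]
Let $\zeta$ be either $\frac1m\sum_\ell\chi_j^{(\ell)}\mb u^\top\A_j\mb v$, for fixed unit vectors $\mb u,\mb v$, or $\frac1m\sum_\ell\chi_j^{(\ell)}\tau_j^{(\ell)}$. Then $|\zeta|\le\nu G$, with $G=|\mb u^\top\A_j\mb v|$ or $G=|y_j|+|h|$ respectively. For an integer $\kappa\ge2$, the $L^{2\kappa}$-norms of $h$, $|h|+1/m$ and $G$ are at most $CE\sqrt\kappa$, $C\sqrt\kappa/m$ and $C\sqrt\kappa$. H\"older's inequality gives
\[
\E|\zeta|^\kappa\le2^\kappa\,\E\big[|h|\,(|h|+1/m)^{\kappa-1}G^\kappa\big]\le\kappa!\,\frac{CE}{m}\Big(\frac Cm\Big)^{\kappa-2}.
\]
By Bernstein's inequality, the average of $b$ independent copies of $\zeta$ is within $C(\sqrt{Ex/(mb)}+x/(mb))$ of its mean, except with probability $2e^{-x}$. Take $x=4\theta p$ and a union bound over $1/4$-nets for $\mb u$ and $\mb v$. Since $2(9^p+1)e^{-4\theta p}\le e^{-\theta p}$, with probability at least $1-e^{-\theta p}$ we have
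\[
\max\big\{\|\mb W-\lambda(\X)\X\|,\ |\omega-\lambda(\X)|\big\}\le\epsilon:=\frac C{\sqrt r}\big(\sqrt{Ea}+a\big).
\]
Let $\bar\omega=\max\{\omega,1/2\}$. Since $\lambda(\X)\ge1/2$, we have $|\bar\omega-\lambda(\X)|\le\epsilon$, and so $\|\mb W/\bar\omega-\X\|\le4\epsilon$. Truncation is also a best approximation in the spectral norm, so $\|\Z^+-\X\|\le8\epsilon$. This proves \eqref{eq:step}.

\emph{The schedule.} Choose $C_3\ge L$ with $C_2(2\sqrt{C_3}+1)\le C_3$. For $t\ge1$ put $\alpha_t=t2^{t+2}d/N$, so that $\alpha_t\le\alpha_{t+1}\le4\alpha_t$. Let $K$ be the largest integer with $C_3\alpha_K\le L/m$. Then $K\ge1$ because $n\ge Cd$, and $K2^{K+2}d\le n$.

Solve \eqref{eq:sdp} using $\lceil n/2\rceil$ of the indices. By \eqref{eq:main}, the error is at most $L/m<4C_3\alpha_K$, except with probability $e^{-cn}$. For $t=K,K-1,\dots,1$, apply \eqref{eq:ref} to $b=\lfloor2^{-t-1}n\rfloor$ fresh indices. We use \eqref{eq:step} conditionally on the earlier stages, with $\theta=t$, so that $a\le\alpha_t$.

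If the input to stage $t$ has Frobenius error at most $\min\{L/m,4C_3\alpha_t\}$, the right side of \eqref{eq:step} is at most $C_3\alpha_t$. For $t\ge2$ this is at most $\min\{L/m,4C_3\alpha_{t-1}\}$, so the induction continues. The last stage gives $\sqrt{2r}\|\widehat\X-\X\|\le8C_3d/N$. The total failure probability is at most $e^{-cn}+\sum_{t\ge1}e^{-tp}\le3e^{-p}$. Finally, $\|\widehat\X-\X\|_{S_q}\le(2r)^{1/q}\|\widehat\X-\X\|$.
\end{IEEEproof}

\section{Optimality Results}\label{sec4}
We now allow any $N$ comparisons $\sgn(\ip{\A_i}{\X}-\tau_i)$, $i\in[N]$, in which sensing matrices may repeat. We first show that the coupling in \eqref{eq:tau} cannot be dropped, and then bound the error of arbitrary designs.

Assume $n_1\ge n_2$, transposing if necessary. The matrices supported on the first $r$ columns form a Euclidean space $\mathbb R^k$, with $k=rn_1\in[d/2,d]$, whose unit ball lies in $\K$. Let $\mb a_i\in\mathbb R^k$ be the restriction of $\A_i$ to this space. The following variant of Forster's isotropic position \cite{For} needs no assumption on these vectors.

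\begin{lemma}\label{le:iso}
There is a symmetric $k\times k$ matrix $\T$, with $\mb 0\preceq\T\preceq\mb I$ and $\Tr\T^2\ge k/2$, such that the unit vectors $\mb v_i=\T\mb a_i/\|\T\mb a_i\|_2$, indexed by $\mathcal I=\{i:\T\mb a_i\ne\mb 0\}$, satisfy
\begin{equation}\label{eq:iso}
\frac k{2N}\sum_{i\in\mathcal I}\mb v_i\mb v_i^\top\preceq\mb I.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $\eta>0$, the continuous map
\[
\mb S\mapsto\Big(\mb I+\frac k{2N}\sum_i\frac{\mb a_i\mb a_i^\top}{\mb a_i^\top\mb S\mb a_i+\eta}\Big)^{-1}
\]
sends the compact convex set $\{\mb 0\preceq\mb S\preceq\mb I\}$ into itself. By Brouwer's theorem it has a fixed point, which is positive definite. Its square root $\T_\eta$ satisfies
\[
\mb I=\T_\eta^2+\frac k{2N}\sum_i\frac{\T_\eta\mb a_i\mb a_i^\top\T_\eta}{\|\T_\eta\mb a_i\|_2^2+\eta}.
\]
Taking traces gives $\Tr\T_\eta^2\ge k/2$. Let $\T$ be a subsequential limit as $\eta\to0$. Drop $\T_\eta^2$ and the terms with $i\notin\mathcal I$, and pass to the limit to obtain \eqref{eq:iso}.
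\end{IEEEproof}
Comparisons with $i\notin\mathcal I$ are constant on the range of $\T$, so they can be ignored for signals in that range.

\subsection{Independent Dithers Lose a Logarithm}
Call a law \emph{unimodal} if, apart from a possible atom at zero, it has a density that is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. Centered Gaussian and centered uniform dithers of any width qualify, as does the absence of dither.

\begin{theorem}\label{th:log}
Let the sensing matrices be arbitrary and fixed, and let $\tau_1,\dots,\tau_N$ be independent with unimodal laws. Let $0<\delta\le1/2$ and
\[
N\le\frac d{16\,\delta}\log\frac1\delta .
\]
With probability at least $e^{-d\sqrt\delta}$, there are $\X,\X'\in\K$ with identical bits and $\|\X-\X'\|_\F\ge\delta/48$.
\end{theorem}
\begin{IEEEproof}
We look for a pair $\X=\T\mb x$, $\X'=(1+\delta)\T\mb x$ by the second moment method. Let $\mb x=\mb g/(6\sqrt k)$, with $\mb g$ standard Gaussian in $\mathbb R^k$. The variable $\|\T\mb g\|_2^2$ has mean $\Tr\T^2\in[k/2,k]$ and second moment at most $3(\Tr\T^2)^2$. By the Paley--Zygmund and Markov inequalities, it lies in $[k/64,16k]$ with probability at least $\frac13(\frac{31}{32})^2-\frac1{16}\ge\frac14$. Hence the set $\mathcal E=\{\mb x:1/48\le\|\T\mb x\|_2\le2/3\}$ has probability at least $1/4$.

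For $i\in\mathcal I$, let $J_i(\mb x)$ be the closed interval between $t=\ip{\mb a_i}{\T\mb x}$ and $(1+\delta)t$. Almost surely $t\ne0$, and then the density of $\tau_i$ on $J_i(\mb x)$ is at most $1/|t|$. So $\pi_i(\mb x)=\Pr\{\tau_i\in J_i(\mb x)\}\le\delta$. Define the following function of the thresholds:
\[
\Xi=\E_{\mb x}\Big[\prod_{i\in\mathcal I}\frac{\mb 1\{\tau_i\notin J_i(\mb x)\}}{1-\pi_i(\mb x)}\ \Big|\ \mb x\in\mathcal E\Big].
\]
Then $\E\Xi=1$, and the required pair exists whenever $\Xi>0$.

To bound $\E\Xi^2$, take an independent copy $\mb x'$ and integrate over the thresholds first. Index $i$ contributes the factor
\[
\frac{\Pr\{\tau_i\notin J_i(\mb x)\cup J_i(\mb x')\}}{(1-\pi_i(\mb x))(1-\pi_i(\mb x'))}.
\]
This is at most $1$ if the two intervals are disjoint, and at most $(1-\delta)^{-1}\le e^{2\delta}$ in any case. Thus
\[
\E\Xi^2\le\E[F\mid\mb x,\mb x'\in\mathcal E],\qquad F=\exp\big(2\delta\,\#\{i\in\mathcal I:J_i(\mb x)\cap J_i(\mb x')\ne\emptyset\}\big).
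\]
Fix $\mb x$. The $i$th intervals meet exactly when $\ip{\mb v_i}{\mb x'}/\ip{\mb v_i}{\mb x}\in[(1+\delta)^{-1},1+\delta]$. This has probability at most $2\log(1+\delta)\max_{t>0}t\varphi(t)\le\delta/2$.

We use the Gaussian form of the geometric Brascamp--Lieb inequality \cite{Ball}: if unit vectors satisfy $\theta\sum_i\mb v_i\mb v_i^\top\preceq\mb I$ with $\theta>0$, and $f_i\ge0$, then
\[
\E\prod_if_i(\ip{\mb v_i}{\mb g})^\theta\le\prod_i\big(\E f_i(\ip{\mb v_i}{\mb g})\big)^\theta .
\]
(To reduce to the usual statement, complete the sum to a decomposition of $\mb I$ and assign the function $1$ to the added vectors.) By \eqref{eq:iso} we may take $\theta=k/(2N)$. The hypothesis on $N$ gives $e^{2\delta/\theta}\le\delta^{-1/2}$, so
\[
\E_{\mb x'}F\le\big(1+\tfrac\delta2e^{2\delta/\theta}\big)^{k/2}\le e^{k\sqrt\delta/4}.
\]
Since $F\ge1$ and $\Pr(\mathcal E)\ge1/4$, it follows that $\E\Xi^2\le1+4(e^{k\sqrt\delta/4}-1)\le e^{k\sqrt\delta}$. Finally, $\Pr\{\Xi>0\}\ge(\E\Xi)^2/\E\Xi^2\ge e^{-d\sqrt\delta}$.
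\end{IEEEproof}

By conditioning, the theorem also covers random sensing matrices that are independent of the dithers. Since $e^{-d\sqrt\delta}>e^{-d}$, every such scheme needs $\Omega(d\log(1/\delta)/\delta)$ comparisons to reach a small uniform accuracy $\delta$ with failure probability $e^{-d}$. Theorem~\ref{th:uni}(ii) with $m=1$ shows that this order is attained. When $\delta=o(d^{-2})$, the logarithm is needed even for a constant probability of success.

\subsection{Lower Bounds for Arbitrary Designs}
Counting cells gives the known Frobenius bound $\Omega(d/N)$ \cite[Theorem~1]{CY}. We show that the same bound holds for a single entry, and hence for the spectral norm. The proof uses Bang's sign selection argument \cite{Bang}, which was applied in \cite{YY} to find uncut edges of the cube.

\begin{theorem}\label{th:plank}
For any $N$ sensing matrices and thresholds, there are $\X,\X'\in\K$ with identical bits such that
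\[
\|\X-\X'\|\ge\max_{a,b}|X_{ab}-X'_{ab}|\ge\frac1{48}\min\{1,d/N\}.
\]
\end{theorem}
\begin{IEEEproof}
The diagonal entries of $\T$ lie in $[0,1]$ and sum to at least $\Tr\T^2\ge k/2$. So at least $k/3$ of them are at least $1/4$. Since the $\mb v_i$ are unit vectors, one of the corresponding coordinate vectors $\mb e$ satisfies
\[
\ip{\mb e}{\T\mb e}\ge\tfrac14,\qquad\sum_{i\in\mathcal I}\ip{\mb v_i}{\mb e}^2\le3N/k.
\]
Let $\epsilon=\frac13\min\{1,k/N\}$, $w_i=\epsilon|\ip{\mb v_i}{\mb e}|$ and $t_i=\tau_i/\|\T\mb a_i\|_2$. Choose signs $\varepsilon_i$ that maximize
\[
\Big\|\sum_{i\in\mathcal I}\varepsilon_iw_i\mb v_i\Big\|_2^2-2\sum_{i\in\mathcal I}\varepsilon_iw_it_i,
\]
and put $\mb x=\sum_i\varepsilon_iw_i\mb v_i$. Reversing one sign cannot increase this expression. Hence $\varepsilon_i(\ip{\mb v_i}{\mb x}-t_i)\ge w_i$ whenever $w_i>0$.

Let $\mb x'=\mb x+\frac\epsilon2\mb e$. Since $|\ip{\mb v_i}{\mb x'-\mb x}|=w_i/2$, the signals $\X=\T\mb x$ and $\X'=\T\mb x'$ have identical bits. By \eqref{eq:iso},
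\[
\|\mb x\|_2\le\sqrt{2N/k}\,\Big(\sum_iw_i^2\Big)^{1/2}\le\sqrt6\,\epsilon N/k\le\sqrt6/3.
\]
Thus $\|\mb x'\|_2\le\sqrt6/3+1/6<1$, and both signals lie in $\K$. The entry selected by $\mb e$ differs by at least $\epsilon/8$, and $k\ge d/2$.
\end{IEEEproof}

The counting argument, with a volume estimate for the nuclear norm ball, also shows that Theorem~\ref{th:spec} is optimal.

\begin{proposition}\label{pr:vol}
Let $N\ge d$ and $1\le q\le\infty$. For any nonadaptive design and any estimator, both possibly randomized, some $\X\in\K$ satisfies
\[
\Pr\big\{\|\widehat\X-\X\|_{S_q}\ge c\,r^{\frac1q-\frac12}d/N\big\}\ge1/2.
\]
\end{proposition}
\begin{IEEEproof}
Draw $\X$ uniformly from the unit ball $\mathcal B$ of $\mathbb R^k$, and fix all other randomness. Outside a null set the bits take at most $(eN/k)^k$ values. Deleting the other columns of $\widehat\X$ does not increase the error, so we may assume $\widehat\X\in\mathbb R^k$. In this space, $\|\cdot\|_\star\le r^{1-1/q}\|\cdot\|_{S_q}$. Urysohn's inequality bounds the volume of its unit nuclear norm ball $\mathcal B_\star$:
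\[
\Big(\frac{\operatorname{vol}\mathcal B_\star}{\operatorname{vol}\mathcal B}\Big)^{1/k}\le\frac{\E\|\mb G\|}{\E\|\mb G\|_\F}\le\frac{2\sqrt{n_1}}{\sqrt{k/2}}\le\frac3{\sqrt r},
\]
where $\mb G$ is an $n_1\times r$ Gaussian matrix. The error is therefore at most $\epsilon$ with probability at most $(3e\,\epsilon\,r^{1/2-1/q}N/k)^k$. Choose $\epsilon=r^{1/q-1/2}k/(6eN)$ and average over the remaining randomness.
\end{IEEEproof}

\section{Summary}\label{sec5}
For $N\ge Cr(n_1+n_2)$ nonadaptive comparisons, the optimal Schatten-$q$ error on $\K$ is, up to absolute constants,
\[
r^{(\frac1q-\frac12)^+}\,\frac{r(n_1+n_2)}N\quad\text{uniformly},\qquad\quad
r^{\frac1q-\frac12}\,\frac{r(n_1+n_2)}N\quad\text{for each fixed signal}.
\]
Stratified Gaussian dithers attain both rates, while independent unimodal dithers miss the uniform Frobenius rate by a logarithmic factor. The relaxed iteration \eqref{eq:rka} converges linearly to the optimal Frobenius accuracy. We have not optimized the constants, and global convergence of the unrelaxed SVP-RKA remains open.

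\begin{thebibliography}{99}
\bibitem{CP} E.~J. Cand\`es and Y.~Plan, ``Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.
\bibitem{KSW} K.~Knudson, R.~Saab, and R.~Ward, ``One-bit compressive sensing with norm estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~5, 2016.
\bibitem{FL} S.~Foucart and R.~G. Lynch, ``Recovering low-rank matrices from binary measurements,'' \emph{Inverse Probl. Imaging}, vol.~13, no.~4, 2019.
\bibitem{YES} F.~Yeganegi, A.~Eamaz, and M.~Soltanalian, ``Low-rank matrix sensing with dithered one-bit quantization,'' arXiv:2309.04045, 2023.
\bibitem{PV} Y.~Plan and R.~Vershynin, ``Dimension reduction by random hyperplane tessellations,'' \emph{Discrete Comput. Geom.}, vol.~51, no.~2, 2014.
\bibitem{JLBB} L.~Jacques, J.~N. Laska, P.~T. Boufounos, and R.~G. Baraniuk, ``Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~4, 2013.
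\bibitem{OR} S.~Oymak and B.~Recht, ``Near-optimal bounds for binary embeddings of arbitrary sets,'' arXiv:1512.04433, 2015.
\bibitem{DM} S.~Dirksen and S.~Mendelson, ``Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing,'' \emph{J. Eur. Math. Soc.}, vol.~23, no.~9, 2021.
\bibitem{CY} J.~Chen and M.~Yuan, ``Optimal quantized compressed sensing via projected gradient descent,'' arXiv:2407.04951, 2024.
\bibitem{MM} N.~Matsumoto and A.~Mazumdar, ``Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing,'' \emph{J. ACM}, vol.~71, no.~5, 2024.
\bibitem{CMY} J.~Chen, A.~Mazumdar, and M.~Yuan, ``Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals,'' arXiv:2607.06750, 2026.
\bibitem{CM} J.~Chen and A.~Maleki, ``Instance optimal sparse recovery from nonlinear observations: A unified framework,'' arXiv:2609.02120, 2026.
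\bibitem{ABC} P.~Abdalla, R.~Balan, and J.~Chen, ``Uniform recovery of structured signals from nonlinear observations: Improved error rates,'' arXiv:2604.20075, 2026.
\bibitem{LL} D.~Leventhal and A.~S. Lewis, ``Randomized methods for linear constraints: Convergence rates and conditioning,'' \emph{Math. Oper. Res.}, vol.~35, no.~3, 2010.
\bibitem{JMD} P.~Jain, R.~Meka, and I.~Dhillon, ``Guaranteed rank minimization via singular value projection,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2010.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{V} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{LWSM} D.~A. Lorenz, S.~Wenger, F.~Sch\"opfer, and M.~Magnor, ``A sparse Kaczmarz solver and a linearized Bregman method for online compressed sensing,'' in \emph{Proc. IEEE ICIP}, 2014.
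\bibitem{LBDB} J.~N. Laska, P.~T. Boufounos, M.~A. Davenport, and R.~G. Baraniuk, ``Democracy in action: Quantization, saturation, and compressive sensing,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~31, no.~3, 2011.
\bibitem{JHF} L.~Jacques, D.~K. Hammond, and J.~M. Fadili, ``Stabilizing nonuniformly quantized compressed sensing with scalar companders,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, 2013.
\bibitem{Men} S.~Mendelson, ``Learning without concentration,'' \emph{J. ACM}, vol.~62, no.~3, 2015.
\bibitem{CK} A.~Carpentier and A.~K.~H. Kim, ``An iterative hard thresholding estimator for low rank matrix recovery with explicit limiting distribution,'' \emph{Statist. Sinica}, vol.~28, 2018.
\bibitem{For} J.~Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~65, no.~4, 2002.
\bibitem{Ball} K.~Ball, ``Volumes of sections of cubes and related problems,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol.~1376. Springer, 1989.
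\bibitem{Bang} T.~Bang, ``A solution of the `plank problem','' \emph{Proc. Amer. Math. Soc.}, vol.~2, 1951.
\bibitem{YY} G.~Yehuda and A.~Yehudayoff, ``Slicing the hypercube is not easy,'' arXiv:2102.05536, 2021.
\end{thebibliography}
\end{document}
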